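# Sharing with Many Entrants: When One Inspection Replaces Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator decides which of $n$ commercial entrants may share a resource with an incumbent that can neither pay nor be paid. Harms are additive, specific to each entrant, and known only to the incumbent. A costly inspection reveals one entrant's harm exactly. Bobbio et al. studied one entrant and left this case open, suggesting that it may require sequential search. We prove three results under ex-post incentive compatibility.

First, if any set of entrants may be admitted, one random inspection implements the efficient allocation, for every $n$ and without a prior. Second, under any matroid constraint, including a single license, a bounded expected number of inspections suffices. This assumes independent harms, with densities bounded below on a range that extends beyond the entrants' values. Third, with no constraint on admission and independent, regular priors, we determine the optimal welfare net of inspection costs up to an additive $O(n^{-1/7})$. An explicit mechanism with ex-post budget balance attains it to this accuracy. In this last setting, when inspection is expensive, every asymptotically optimal mechanism spends almost all its inspection budget on entrants that ought to be *admitted*.

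**Keywords:** Mechanism Design · Costly Inspection · Multidimensional Types · Spectrum Sharing

## 1 Introduction

A radio observatory may face many applicants for its band. The harm that each would cause depends on its location, frequencies and power. The observatory knows these harms and the regulator does not. Fees can elicit what access is worth to the applicants. The observatory, however, cannot be charged or compensated, so it has reason to object to everyone. The regulator can commission measurements, but each is expensive and concerns one applicant. How many are needed, and which ones?

Bobbio, Berry, Honig, Nguyen, Subramanian and Vohra [1] formulated this problem for one entrant. They list identity-dependent harms as an open direction and suggest that the regulator may have to inspect sequentially, as in Pandora's problem [2]. The difficulty is that the incumbent's type becomes a vector, of which an inspection checks only one coordinate.

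We show that a regulator who consults the incumbent can often avoid searching. The protection that the incumbent deserves against some entrants serves as collateral for its claims about the others. More entrants bring more claims to check, but also more collateral.

### Contributions

**Model.** Harms add across admitted entrants, inspection is exact, and the regulator can commit. We use the ex-post incentive constraints of [1]. Our lower bounds allow arbitrary randomized, adaptive inspection. Under truthful reporting, our mechanisms choose all their inspections at once.

**Efficiency.** Without a constraint on admission, one inspection suffices (Theorem 1). Under any matroid constraint, the expected number is bounded independently of $n$ (Theorem 2). The second result needs independent harms whose densities are bounded below on a range exceeding that of the values. Under a constraint that is not a matroid, $\Omega(\sqrt n)$ inspections can be necessary (Proposition 3).

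**Solution structure.** Exact efficiency need not be worth even one inspection. Without a constraint on admission, and for independent regular priors, we solve this trade-off up to an error that vanishes in *total* welfare, a quantity of order $n$ (Theorem 4). Priors and inspection costs may differ across entrants. The incumbent receives an account, settled in extra protection, that credits it for tolerated harm above a deductible. The mechanism balances the budget ex post, which [1] also asks about.

**Distortions.** In the same setting, every asymptotically optimal mechanism spends a non-vanishing amount on inspecting entrants whose harm is below their value. If inspection is expensive, spending on the other entrants vanishes (Theorem 5).

**Paper structure.** Section 2 gives the model and Section 3 the mechanisms. Section 4 studies who is inspected, and Section 5 concludes. The proofs are in Appendices A to C.

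### 1.1 Related Work

Costly verification goes back to Townsend [3], whose contracts also verify losses beyond a threshold. Border and Sobel [4] study random audits. Ben-Porath, Dekel and Lipman [5] solve single-object allocation without money, and Hu and Li [6] treat goods of different qualities. In these papers, as in [1] and its predecessor [7], an inspected agent has a scalar type that one inspection reveals.

Glazer and Rubinstein [8] and Carroll and Egorov [9] verify part of a multidimensional report. The latter is closest to Theorem 1, and the idea of checking one coordinate in proportion to its claimed contribution appears there. Their sender's payoff depends only on the belief it induces. Our incumbent's payoff depends on its true harms, and the sampling weights come from the other side's bids.

Ceppi, Kash and Frongillo [10] ask which lies must be detectable for verification to replace money. Fotakis, Tzamos and Zampetakis [11] obtain approximate efficiency by fully verifying a few agents. Dai, Blanchard and Jaillet [12] use $O(\log T)$ audits over $T$ irrevocable allocations. Like them, we make audit probabilities inversely proportional to what the agent stands to lose. Hajiaghayi, Krysta, Mahdavi and Shin [13] study approximation for delegated choice with costly inspection.

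Our account descends from the quotas and budgets of Jackson and Sonnenschein [14] and Frankel [15], which link decisions without inspection. Our lower bound weights the incentive constraints by a flow, as Cai, Devanur and Weinberg [16] do for auctions. We also use Myerson's payments [17] and the residual-claimant device associated with Green and Laffont [18].

## 2 Model

Entrant $i\in N=\{1,\dots,n\}$ privately knows its value $u_i\ge0$ for access. The incumbent privately knows the harms $\alpha=(\alpha_1,\dots,\alpha_n)\ge0$. For a vector $y$, write $y(S)=\sum_{i\in S}y_i$.

The regulator admits a set $S$ from a downward-closed family $\mathcal I$. Admission is *unconstrained* if $\mathcal I=2^N$. Let $x_i=1$ if $i$ is excluded and $x_i=0$ otherwise. Entrant $i$ pays $p_i$ and obtains $u_i(1-x_i)-p_i$. The incumbent makes no transfers and obtains $v-\alpha(S)$. Up to a term that it cannot influence, its payoff is the avoided harm $\alpha\cdot x$. (In [1] the payoff is truncated at zero. This makes no difference when $v$ exceeds the largest total harm.)

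Inspecting $i$ costs $K_i$ and reveals $\alpha_i$. A *mechanism* collects reports, draws a random seed, inspects a set $A$, possibly adaptively, and then chooses $S$ and the payments. We use the following terms.

- It is *incentive compatible* (IC) if, at every type profile, truth maximizes each agent's expected payoff over the seed when the others are truthful.
- It is *efficient* if every truthful run maximizes $u(S)-\alpha(S)$ over $\mathcal I$.
- It is *ex-post budget balanced* if $p(N)=K(A)$ in every truthful run, and *ex-ante budget balanced* if this holds in expectation. Unlike [1], we allow revenue to be rebated to entrants.
- It is *interim individually rational* if each entrant has nonnegative expected payoff given its value.

Let $\ell$ be the shortfall of $u(S)-\alpha(S)$ from its maximum. Given a prior, the *loss* of a mechanism is
$$\mathcal L=\mathbb E[\ell+K(A)].$$
Under budget balance, this is first-best welfare minus the agents' total expected payoff.

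When a prior is needed, we fix $\delta\in(0,1/2]$ and use one or both of the following conditions.

**(R1)** The harms are independent of each other and of the values. Harm $\alpha_i$ has distribution $F_i$ on $[0,1]$, with density $f_i\ge\delta$. Values lie in $[0,\bar u]$, where $\bar u=1-\delta$.

**(R2)** The values are independent, with $\mathbb Eu_i\ge\delta$. Each $f_i$ is $(1/\delta)$-Lipschitz, and $\delta\le K_i\le1/\delta$.

Throughout, $c,C>0$ and implicit constants depend only on $\delta$.

## 3 Properties of Efficient and Optimal Mechanisms

### 3.1 Efficiency with Unconstrained Admission

The *one-inspection mechanism* works as follows.

1. Let $B=\{i:\alpha_i>u_i\}$ at the reported types.
2. If $u(B)>0$, inspect one member of $B$, choosing $i$ with probability $u_i/u(B)$.
3. If its true harm is at most $u_i$, admit everyone free of charge.
4. Otherwise, or if there was no inspection, exclude $B$ and charge each admitted entrant its reported harm $\alpha_i$.

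**Theorem 1.** *With unconstrained admission and arbitrary nonnegative types, the one-inspection mechanism is IC and efficient. Every IC and efficient mechanism inspects with probability one whenever $\alpha_i>u_i>0$ for some $i$.*

In [1], inspection costs enter only through an ex-ante budget constraint. Theorem 1 solves the many-entrant version of that problem, with rebates, whenever
$$\max_iK_i\le\sum_i\mathbb E[\alpha_i\mathbf 1\{\alpha_i\le u_i\}].$$
The fees then cover the inspection in expectation, the expected remainder is returned as a lump sum, and the allocation is first best.

### 3.2 Efficiency with Limited Licenses

Suppose now that $\mathcal I$ consists of the independent sets of a matroid. Examples are a single license, $k$ licenses, and the assignment of entrants to distinct compatible bands. The regulator can no longer threaten to admit everyone. It must also check that the incumbent has as much to lose as it claims.

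**Theorem 2.** *Assume (R1). For every matroid there is an IC and efficient mechanism whose expected number of inspections, conditional on any $u$, is at most $19\delta^{-4}$. The mechanism uses the bounds on the types and nothing else about the prior.*

The matroid assumption cannot simply be dropped.

**Proposition 3.** *There are instances satisfying (R1) with $\delta=1/2$ and arbitrarily large $n$ in which every IC and efficient mechanism makes $\Omega(\sqrt n)$ inspections in expectation. In them, the entrants form two consortia, and the admitted set must lie within one.*

### 3.3 The Optimal Policy Net of Inspection Costs

Let admission be unconstrained, and assume (R1) and (R2). Efficient exclusion is $e_i=\mathbf 1\{\alpha_i>u_i\}$. Put
$$M=\sum_i\mathbb E[\alpha_ie_i],\qquad \gamma_i=\mathbb E[u_i^2f_i(u_i)],\qquad \Gamma=\sum_i\gamma_i,\qquad \kappa_i=\frac{K_i\Gamma}{M}.$$
The number $M$ is the incumbent's expected collateral. The number $\Gamma$ measures how cheaply it can be paid in kind. Changing its payoff by $Y$, by excluding more or fewer marginal entrants, costs about $Y^2/(2\Gamma)$ in welfare.

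For each $i$ and each value $u_i>0$, define $r_i\in(0,u_i)$ and $m_i$ by
$$m_iF_i(r_i)=\kappa_iF_i(u_i),\tag{1}$$
$$m_iF_i(u_i)+\int_{r_i}^{u_i}(a-r_i)\,dF_i(a)+(1-F_i(u_i))(m_i-r_i)^+=\kappa_i.\tag{2}$$
Lemma 6 shows that the solution is unique and is the root of a monotone scalar equation. For $u_i=0$, set $r_i=0$ and $m_i=\kappa_i$. Define a *credit* $\xi_i$ and an *inspection weight* $w_i$ by
$$(\xi_i,w_i)=\begin{cases}\big(m_i-\kappa_i+(\alpha_i-r_i)^+,\ \ (\alpha_i-r_i)^+\big)&\text{if }\alpha_i\le u_i,\\[3pt] \big((m_i-r_i)^+-\kappa_i,\ \ (r_i-m_i)^+\big)&\text{if }\alpha_i>u_i.\end{cases}\tag{3}$$

Starting from the allowance $m_i-\kappa_i$, the incumbent is debited $\min(m_i,r_i)$ if it objects to entrant $i$. If it does not object, it is credited with the harm above the *deductible* $r_i$.

At all but exponentially unlikely reports, the *deductible mechanism* gives the incumbent its first-best payoff plus $\sum_i\xi_i$, and inspects $i$ with probability about $w_i/M$. A detected lie leads to the admission of everyone. Appendix C.2 gives the exact definition, including adjustments for the entrants' incentives and the budget.

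**Theorem 4.** *Let admission be unconstrained, assume (R1) and (R2), and let $n$ be sufficiently large in terms of $\delta$. Put*
$$\Lambda=\sum_i\mathbb E\left[\frac{\xi_i^2}{2\Gamma}+\frac{K_iw_i}{M}\right].$$

*(i) Every IC mechanism has $\mathcal L\ge\Lambda-Cn^{-1/5}$. This holds even if the values are public and there is no budget constraint.*

*(ii) The deductible mechanism is IC, interim individually rational and ex-post budget balanced. It has $\mathcal L\le\Lambda+Cn^{-1/7}$ and makes fewer than one inspection in expectation.*

We always have $\Lambda\le C$. For identically distributed entrants with equal costs, $\Lambda$ does not depend on $n$ and is the limit of the optimal loss.

## 4 Qualitative Results and Inefficiency

In [1], inspection serves only to support exclusion. To see whether this survives with many entrants, split a mechanism's spending according to the efficient decision. For $t\in\{0,1\}$, put
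$$I_t=\mathbb E\sum_{i\in A}K_i\mathbf 1\{e_i=t\},\qquad \Lambda_t=\frac1M\sum_iK_i\,\mathbb E[w_i\mathbf 1\{e_i=t\}].$$
Thus $I_0$ is spent on entrants that ought to be admitted, and $I_1$ on those that ought to be excluded.

**Theorem 5.** *Under the assumptions of Theorem 4, every IC mechanism with $\mathcal L\le\Lambda+\zeta$, where $0\le\zeta\le1$, satisfies*
$$|I_t-\Lambda_t|\le C\sqrt{\zeta+n^{-1/5}}\qquad(t=0,1).$$
*Moreover, $\Lambda_0\ge c$. If $K_i\ge M/\Gamma$ for all $i$, then $\Lambda_1=0$.*

The incumbent is most tempted to lie about an entrant whose harm is just below its value. The regulator can respond by policing all objections, or by compensating these few borderline harms and policing the claims for compensation. When inspection is expensive, it does only the latter.

For example, take uniform harms, $u_i=1/2$ and $K_i=3/4$. Then $\kappa_i=1/2$, $r_i\approx0.370$ and $m_i\approx0.676$. As $n$ grows, the optimal total loss tends to about $0.093$, of which $0.076$ is misallocation and $0.017$ is inspection. By the argument of Theorem 1, the least cost of exact efficiency tends to $0.75$.

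## 5 Conclusions & Future Work

With additive harms, identity dependence need not lead to sequential search. Under the conditions of Theorems 1 and 2, efficiency takes a bounded expected number of inspections. Under those of Theorem 4, adaptive inspection has vanishing value and ex-post budget balance has vanishing cost.

**Finite markets and licenses.** Theorem 4 is asymptotic. We have not found the exact optimum for small $n$, or the optimum net of costs under a matroid constraint.

**Bayesian incentives.** Our lower bounds use ex-post constraints. Bayesian constraints may allow a smaller loss, as they do in [6].

**Noise.** Our punishments never fall on a truthful incumbent. Noisy measurements would require a different analysis.

## Appendix A: Efficient Mechanisms

In incentive arguments, $\beta$ denotes the true harms and $\alpha$ the report. We repeatedly use one observation. For a fixed seed, if the truthful run at $\alpha$ inspects no coordinate where $\beta$ and $\alpha$ differ, then type $\beta$ obtains the same outcome by reporting $\alpha$.

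### A.1 Proof of Theorem 1

A truthful incumbent is never punished. Each entrant then faces the posted price $\alpha_i$, so it reports truthfully and the allocation is efficient.

Let $B^*=\{i:\beta_i>u_i\}$ and $s=\sum_i(\beta_i-u_i)^+$. Truth gives the incumbent $\beta(B^*)=u(B^*)+s$. Every set $B$ satisfies $\beta(B)\le u(B)+s$.

A report with $u(B)=0$ therefore gives at most $s$. Any other report passes inspection with probability $\pi=u(B\cap B^*)/u(B)$, and failure gives zero. Its payoff is
$$\pi\beta(B)\le u(B\cap B^*)+\pi s\le u(B^*)+s.$$

For the converse, type $\beta=u/2$ obtains zero in any efficient mechanism. If a report $\alpha$ with $\alpha_i>u_i>0$ escaped inspection with positive probability, this type would gain by making it. ∎

### A.2 Proof of Theorem 2

Discard entrants that belong to no feasible set, and fix $u$. Rank the entrants by decreasing $u_i-\alpha_i$, breaking ties by index. The greedy set $S(\alpha)$ consists of those $j$ with $\alpha_j\le u_j$ that lie outside the span of the entrants ranked before them. Equivalently, one may use the span of the earlier members of $S(\alpha)$. This set is efficient. Raising $u_j$ or lowering $\alpha_j$ cannot remove $j$ from it.

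We use a standard property of the greedy algorithm. Fix $\alpha_{-j}$, and let $S_0$ and $S_1$ be the greedy sets after deleting and contracting $j$, respectively. Then $S(\alpha)$ is either $S_0$ or $S_1\cup\{j\}$, where $S_1\subseteq S_0$ and $|S_0\setminus S_1|\le1$. In particular, changing one harm brings in at most one new entrant.

**The mechanism.** Write $S=S(\alpha)$. With $\sup\emptyset=0$, let
$$\tau_j=\sup\{t\in[0,1]:j\in S(t,\alpha_{-j})\},\qquad g_j=\begin{cases}1&j\in S,\\ \tau_j&j\notin S.\end{cases}$$
Among independent sets of entrants with $\alpha_i>\bar u$, let $T$ maximize $\sum_{i\in T}(\alpha_i-\bar u)$. Call the maximum $\sigma$.

If $\sigma=0$, inspect everyone. Otherwise run two independent tests:

- Inspect one $i\in T$, drawn with probability $(\alpha_i-\bar u)/\sigma$.
- Inspect each $j\in N$ independently with probability $1-\exp(-g_j/\sigma)$.

If every result agrees with the report, admit $S$ and charge each admitted entrant its threshold value for admission. These payments make the entrants truthful. After a discrepancy, inspect everyone and admit a feasible set of largest true harm, free of charge.

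**The gain from lying.** Let $L=\{j:\beta_j\ne\alpha_j\}$. We claim that
$$\beta(S(\beta))-\beta(S)\le g(L).\tag{4}$$
Let $\beta'$ equal $\alpha$ on $S$ and $\beta$ elsewhere, and take $j\in S(\beta')\setminus S$. Suppose that $j\notin S(\beta_j,\alpha_{-j})$. That set then equals $S$. Since $\beta_j\le u_j$, entrant $j$ is spanned by members of $S$ ranked before it at $(\beta_j,\alpha_{-j})$. They also precede it at $\beta'$, a contradiction.

Hence $j\in S(\beta_j,\alpha_{-j})$, which gives $j\in L$ and $\beta_j\le\tau_j$. Passing from $\beta'$ to $\beta$ brings in at most $|L\cap S|$ further entrants, each of harm at most one. This proves (4).

**The collateral.** Measure the incumbent's payoff from its punishment level. Truth then gives
$$U=\max_{S'\in\mathcal I}\beta(S')-\beta(S(\beta)).$$
The independent set $T\setminus L$ has true harms above $\bar u$, so it is disjoint from $S(\beta)$. Extend it to a maximal independent subset of $(T\setminus L)\cup S(\beta)$. This omits at most $|T\setminus L|$ members of $S(\beta)$, each of harm at most $\bar u$. Therefore
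$$U\ge\sum_{i\in T\setminus L}(\alpha_i-\bar u).\tag{5}$$

**Incentives.** A lie with $\sigma=0$ is always detected. Otherwise, by (5), it passes the first test with probability at most $\min(1,U/\sigma)$. By (4), its payoff is at most
$$\min(1,U/\sigma)\,(U+g(L))\exp(-g(L)/\sigma)\le U\,(1+g(L)/\sigma)\exp(-g(L)/\sigma)\le U.$$

**The number of inspections.** Call $i$ *severe* if $\alpha_i\ge1-\delta/2$. This has probability at least $q=\delta^2/2$. Profiles without a severe entrant contribute at most $n(1-q)^n\le1/q$ inspections in expectation. At every other profile, $\sigma$ equals $\hat\sigma:=\max(\sigma,\delta/2)$, and the expected count is at most $1+(|S|+\tau(N))/\hat\sigma$.

Let $\hat\sigma_j$ be $\hat\sigma$ computed at $(0,\alpha_{-j})$. Then $\hat\sigma_j\le\hat\sigma$, with equality if $j\in S$. Also $\Pr(j\in S\mid\alpha_{-j})\ge\delta\tau_j$. Hence
$$\mathbb E[\tau_j/\hat\sigma]\le\mathbb E[\tau_j/\hat\sigma_j]\le\delta^{-1}\,\mathbb E[\mathbf 1\{j\in S\}/\hat\sigma].$$

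Let $k$ be the rank, and let $X$ count the severe members of a fixed basis. Then $\hat\sigma\ge\delta(X+1)/4$. Since $X$ dominates a binomial variable with parameters $(k,q)$, we have $\mathbb E[1/(X+1)]\le1/((k+1)q)$. As $|S|\le k$, it follows that $\mathbb E[|S|/\hat\sigma]\le8\delta^{-3}$. The expected count is thus at most
$$1+2\delta^{-2}+8(1+\delta^{-1})\delta^{-3}\le19\delta^{-4}.\qquad∎$$

### A.3 Proof of Proposition 3

All values equal $1/2$. Consortium $N_1$ has $4k$ members with uniform harms. Consortium $N_2$ has $3k$ members with harm density $3/2-a$. Put
$$W_t=\sum_{i\in N_t}(1/2-\alpha_i)^+,\qquad H_t=\sum_{i\in N_t}\alpha_i\mathbf 1\{\alpha_i<1/2\}.$$
Then $\mathbb EW_1=\mathbb EW_2=k/2$, while $\mathbb EH_1=k/2$ and $\mathbb EH_2=7k/16$.

The difference $W_2-W_1$ is a sum of $k$ i.i.d. bounded, centered, nonlattice variables. By the local limit theorem [19], such a sum lies in a fixed bounded open interval with probability $\Theta(k^{-1/2})$. Together with Hoeffding's inequality, this gives probability $\Omega(k^{-1/2})$ to the following event:

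- $0<W_2-W_1<1/4$ and $H_1-H_2\ge k/32$;
- no harm equals $1/2$;
- at least $k$ members $j$ of $N_1$ have $\alpha_j>1/2$.

Fix such $\alpha$ and $j$, and let $\pi_j$ be the probability that the truthful run inspects $j$. At $\beta=(0,\alpha_{-j})$, efficiency selects $N_1$ and the harm is $H_1$. Reporting $\alpha$ gives this type expected harm at most $H_2+7k\pi_j$. So IC requires $\pi_j\ge1/224$. The event therefore contributes $\Omega(\sqrt k)$ inspections in expectation. ∎

## Appendix B: Technical Preliminaries

From now on, the assumptions of Theorem 4 hold. They imply $\Pr(u_i\ge\delta/2)\ge\delta/2$. Consequently $\gamma_i$, $\mathbb E[\alpha_ie_i]$, $\mathbb E[\alpha_i(1-e_i)]$ and $\kappa_i$ lie between $c$ and $C$, and $M$ and $\Gamma$ are of order $n$.

For the first lemma, fix $i$ and $u_i$ and drop the index. Regard $e$, $\xi$ and $w$ as functions of the harm, and put $z=\xi+\kappa\ge0$.

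**Lemma 6.** *Equations (1) and (2) have a unique solution. Moreover:*

*(a) We have $\int\xi\,dF=0$, $|\xi|\le1$, $0\le w\le1$ and $\int w\,dF\le u(1-F(u))$.*

*(b) The measure $d\nu=z\,dF/\kappa$ is a probability measure with $\nu[0,r]=F(u)$.*

*(c) For all $a,b\in[0,1]$,*
$$b\,(e(a)-e(b))+\xi(a)-\xi(b)\le w(a).\tag{6}$$
*Equality holds if $z(b)>0$ and $e(a)=\mathbf 1\{b>r\}$.*

*Proof.* Let $u>0$ and substitute $m=\kappa F(u)/F(r)$ in (2). The left side is continuous and strictly decreasing in $r$, and tends to infinity as $r\downarrow0$. At $r=u$ it equals $\kappa F(u)+(1-F(u))(\kappa-u)^+<\kappa$. This gives existence and uniqueness. Both equations also hold under our convention for $u=0$.

Equation (2) says that $\int z\,dF=\kappa$, and (1) then gives (b). The values of $z$ lie in $[m-r,m-r+u]$, so $|\xi|\le1$. By (3), $0\le w\le u$ and $z-w=m-re$. Since $m\ge\kappa$,
$$\int w\,dF=\kappa-m+r(1-F(u))\le u(1-F(u)).$$
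For (c), observe that
$$z(a)-w(a)+b\,e(a)=m+(b-r)e(a)\le m+(b-r)^+\le z(b)+b\,e(b).$$
The first inequality is tight if $e(a)=\mathbf 1\{b>r\}$. The second is tight if $z(b)>0$. ∎

The expected misallocation from exclusion probabilities $x\in[0,1]^n$ is
$$\ell(x)=(\alpha-u)\cdot(e-x)=\sum_i|\alpha_i-u_i|\,|x_i-e_i|.$$
To measure the cost of paying the incumbent in kind, define for real $h$
$$q_i(h)=\alpha_i\big(\mathbf 1\{(1+h)\alpha_i>u_i\}-e_i\big),\qquad \psi_i(h)=\int_0^hq_i(t)\,dt.$$
The function $\psi_i$ is convex and nonnegative, with $\psi_i(0)=0$.

**Lemma 7.**

*(a) For all $x$ and $h$, we have $\ell(x)\ge h\,\alpha\cdot(x-e)-\sum_i\psi_i(h)$.*

*(b) For $|h|\le\delta$, we have $\mathbb Eq_i(h)=\gamma_ih+O(h^2)$. For all $h$, we have $\mathbb E\psi_i(h)\le\gamma_ih^2/2+C|h|^3$.*

*(c) Every random $x$, however it depends on the types, satisfies $\mathbb E\big(\sum_i|x_i-e_i|\big)^2\le Cn(1+\mathbb E\ell(x))$.*

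*Proof.* We have $\psi_i(h)=((1+h)\alpha_i-u_i)^+-((1+h)\alpha_i-u_i)e_i$. Part (a) follows by summing $((1+h)\alpha_i-u_i)(x_i-e_i)\le\psi_i(h)$.

For $|h|\le\delta$,
$$\mathbb Eq_i(h)=\mathbb E\int_{u_i/(1+h)}^{u_i}af_i(a)\,da,$$
and both limits lie in $[0,1]$. Lipschitz continuity gives the first estimate in (b), and integration gives the second. For $|h|>\delta$, use $\psi_i(h)\le|h|$.

For (c), let $Z(t)$ count the entrants with $|\alpha_i-u_i|\le t$. Its mean is $O(nt)$. Apply Chernoff's bound at $t=2^jn^{-1/2}$ for $j\ge0$. Outside an event of probability $C\exp(-c\sqrt n)$, we get $Z(t)\le Cnt$ for all $t\ge n^{-1/2}$. Now use $\sum_i|x_i-e_i|\le Z(t)+\ell(x)/t$ with $t=\sqrt{(1+\ell(x))/n}$. On the exceptional event, bound the sum by $n$. ∎

## Appendix C: Determining the Optimal Policy

Put $\Lambda_*=\sum_i\mathbb E\xi_i^2/(2\Gamma)$, so that $\Lambda=\Lambda_*+\Lambda_0+\Lambda_1$.

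### C.1 The Lower Bound

We prove a weighted bound that yields both Theorem 4(i) and Theorem 5. The proof averages the incentive constraints over lies about roughly $n^{2/5}$ entrants. Such lies change the distribution of types only slightly. They are still large enough that rare, exhaustive inspections cannot deter them cheaply.

**Lemma 8.** *Let $\varepsilon\le1/2$ and $\theta_0,\theta_1\in[1-\varepsilon,1+\varepsilon]$. If a mechanism satisfies the incumbent's incentive constraints and $\mathcal L\le\Lambda+1$, then*
$$\mathbb E\ell+\theta_0I_0+\theta_1I_1\ge\Lambda_*+\theta_0\Lambda_0+\theta_1\Lambda_1-C\varepsilon^2-Cn^{-1/5}.$$

*Proof.* Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and set $\rho=n^{-3/5}$.

**Step 1: a distribution of lies.** Draw $(\alpha,u)$ from the prior and run the mechanism truthfully, obtaining $A$ and $x$. Given $(\alpha,u)$, construct $L$ and $\beta$ independently across entrants and independently of the seed:

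- Put $i$ in $L$ with probability $\rho\kappa_i\theta_{e_i}$.
- If $i\notin L$, let $\beta_i=\alpha_i$.
- If $i\in L$, draw $\beta_i$ from $\nu_i$, conditioned on $[0,r_i]$ when $e_i=0$ and on $(r_i,1]$ when $e_i=1$.

Given $u$, the $\beta_i$ are independent. By Lemma 6(b), the density of $\beta_i$ with respect to $F_i$ is $1+\rho\eta_i$, where
$$\eta_i(b)=\theta_{\mathbf 1\{b>r_i\}}\,z_i(b)-\theta_{e_i(b)}\,\kappa_i.$$
Thus $\eta_i$ has mean zero given $u_i$, and $|\eta_i-\xi_i|\le C\varepsilon$. Evaluating $\eta_i$ at $\alpha_i$, define
$$R=\prod_i(1+\rho\eta_i),\qquad h=\frac{R-1}{\rho\Gamma}.$$
Let $U(\alpha)$ be the incumbent's truthful expected payoff, and put $Y(\alpha)=U(\alpha)-\alpha\cdot e(\alpha)$. Dependence on $u$ is suppressed. Changing measure gives
$$\mathbb E[Y(\beta)-Y(\alpha)]=\rho\Gamma\,\mathbb E[hY(\alpha)].\tag{7}$$

**Step 2: the incentive constraints.** Let $\mathcal D$ be the event $A\cap L\ne\emptyset$. By reporting $\alpha$, type $\beta$ obtains $\beta\cdot x$ outside $\mathcal D$ and at least zero on $\mathcal D$. Hence $\mathbb EU(\beta)\ge\mathbb E[\beta\cdot x\,(1-\mathbf 1_{\mathcal D})]$. Rearranging, with $e=e(\alpha)$,
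$$\mathbb E[Y(\beta)-Y(\alpha)]\ge\mathbb E[\beta\cdot(e-e(\beta))]+\mathbb E[(\beta-\alpha)\cdot(x-e)]-\mathbb E[\beta\cdot x\,\mathbf 1_{\mathcal D}].\tag{8}$$

For $i\in L$, inequality (6) is almost surely an equality at $(a,b)=(\alpha_i,\beta_i)$. The first term on the right of (8) therefore equals
$$\mathbb E\sum_{i\in L}\big[w_i(\alpha_i)+\xi_i(\beta_i)-\xi_i(\alpha_i)\big]=\rho\sum_i\mathbb E[\kappa_i\theta_{e_i}w_i+\eta_i\xi_i].$$
The second term is at least $-C\rho\,\mathbb E\sum_i|x_i-e_i|\ge-C\rho\sqrt n$, by Lemma 7(c).

For the third, a union bound gives
$$\Pr(\mathcal D)\le\rho\,\frac{\Gamma}{M}(\theta_0I_0+\theta_1I_1)\le C\rho.$$
Also $|\beta\cdot x-M|\le|L|+\sum_i|x_i-e_i|+|\alpha\cdot e-M|$, and each summand has $L^2$ norm at most $C\sqrt n$. By Cauchy–Schwarz,
$$\mathbb E[\beta\cdot x\,\mathbf 1_{\mathcal D}]\le\rho\Gamma(\theta_0I_0+\theta_1I_1)+C\sqrt{\rho n}.$$
Insert these estimates in (8), use (7), and divide by $\rho\Gamma$. Since $(\rho n)^{-1/2}=n^{-1/5}$,
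$$\mathbb E[hY]+\theta_0I_0+\theta_1I_1\ge\theta_0\Lambda_0+\theta_1\Lambda_1+\frac1\Gamma\sum_i\mathbb E[\eta_i\xi_i]-Cn^{-1/5}.\tag{9}$$

**Step 3: the cost of misallocation.** The $\eta_i$ are independent, bounded and centered. Thus $\mathbb E(R-1)^2=\prod_i(1+\rho^2\mathbb E\eta_i^2)-1$. Since $n\rho^2=n^{-1/5}$,
$$\mathbb Eh^2\le(1+Cn^{-1/5})\,\Gamma^{-2}\sum_i\mathbb E\eta_i^2.\tag{10}$$

To apply Lemma 7(b), we must remove the dependence between $h$ and $\psi_j$. Let $R_j$ be $R$ without its $j$th factor, and put $h_j=(R_j-1)/(\rho\Gamma)$. Every partial product has $L^4$ norm at most $C$, because $\mathbb E(1+\rho\eta_i)^4\le1+C\rho^2$.

Burkholder's inequality [20] gives $\|\sum_kX_k\|_4\le C(\sum_k\|X_k\|_4^2)^{1/2}$ for martingale differences $X_k$. Applied to the partial products, it yields $\|h_j\|_4\le Cn^{-1/2}$. We also have $\|h_j\|_2\le\|h\|_2$, and $|h-h_j|\le d_j:=CR_j/\Gamma$, where $\|d_j\|_4\le C/n$.

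Since $\psi_j$ is nonnegative and monotone on each side of zero,
$$\psi_j(h)\le\psi_j(\max(h_j+d_j,0))+\psi_j(\min(h_j-d_j,0)).$$
Both arguments on the right are independent of $(\alpha_j,u_j)$. Their absolute values sum to at most $|h_j|+2d_j$. Lemma 7(b) now gives
$$\mathbb E\psi_j(h)\le\frac{\gamma_j}{2}\big(\|h\|_2+C/n\big)^2+Cn^{-3/2}.$$
Sum over $j$, and use (10) and Lemma 7(a), to obtain
$$\mathbb E\ell\ge\mathbb E[hY]-\frac1{2\Gamma}\sum_i\mathbb E\eta_i^2-Cn^{-1/5}.$$
Combine this with (9). The lemma follows from $\eta_i\xi_i-\eta_i^2/2=\xi_i^2/2-(\eta_i-\xi_i)^2/2$. ∎

**Proof of Theorem 4(i).** If $\mathcal L>\Lambda+1$, there is nothing to prove. Otherwise take $\varepsilon=0$ in Lemma 8. ∎

**Proof of Theorem 5.** Apply Lemma 8 with $\theta_t=1\pm\varepsilon$ and $\theta_{1-t}=1$. This gives $\varepsilon|I_t-\Lambda_t|\le\zeta+C\varepsilon^2+Cn^{-1/5}$. Take $\varepsilon=\frac14\sqrt{\zeta+n^{-1/5}}$.

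If $K_i\ge M/\Gamma$ for all $i$, then $m_i\ge\kappa_i\ge1>r_i$, so $\Lambda_1=0$.

To bound $\Lambda_0$, drop the index and rewrite (2) as
$$(1-F(u))\min(m,r)=(m-\kappa)+\int_r^u(a-r)\,dF(a).$$
If $u\ge\delta/2$ and $r\ge u/2$, the left side is at least $c$. By (1), the right side is then at most $C(u-r)$. Hence $u-r\ge c$ whenever $u\ge\delta/2$, the case $r<u/2$ being immediate. Thus $\mathbb E[w_i(1-e_i)]\ge c$ for every $i$, and $\Lambda_0\ge c$. ∎

### C.2 The Deductible Mechanism and Proof of Theorem 4(ii)

An entrant's bid affects its credit $\xi_i$, and through it the protection owed to the incumbent. To keep each entrant's allocation monotone in its bid, we settle its credit in groups to which it does not belong.

**Groups.** Reserve entrants 1 and 2 for balancing the budget. For them, redefine $\xi_i=0$ and $w_i=1$. This preserves (6) and changes $\Lambda$ by $O(1/n)$.

Split the other entrants as evenly as possible into $J=\lceil n^{1/6}\rceil$ fixed groups $N_1,\dots,N_J$. A group is *typical* if each of the sums of $\xi_i$, $\alpha_ie_i$ and $\alpha_i(1-e_i)$ over it is within $\sqrt n$ of its prior mean. By Hoeffding's inequality, all groups are typical with probability at least $1-C\exp(-cn^{1/6})$. Put
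$$\Gamma_k=\gamma(N_k),\qquad \Gamma'=\sum_k\Gamma_k,\qquad \Delta_k=\sum_{l\ne k}\frac{\Gamma_k}{\Gamma'-\Gamma_l}\,\xi(N_l),\qquad D=M-n^{3/4}.$$
Then $\sum_k\Delta_k=\xi(N)$, and $\Delta_k$ depends only on data outside $N_k$.

**Allocation.** Define exclusion probabilities $\bar x$ as follows. If some group other than $N_k$ is atypical, set $\bar x_i=1$ throughout $N_k$.

Otherwise, admit the members of $N_k$ with zero harm. Order the rest by increasing $u_i/\alpha_i$, breaking ties by index, and write $j\prec i$ for this order. Set
$$\bar x_i=\min\left\{1,\ \frac1{\alpha_i}\Big(\sum_{j\in N_k}\alpha_je_j+\Delta_k-\sum_{j\prec i}\alpha_j\Big)^+\right\}.\tag{11}$$
When feasible, this changes the group's avoided harm from its first-best level by exactly $\Delta_k$.

For $i=1,2$, set $\bar x_i=e_i$ if all groups are typical, and $\bar x_i=1$ otherwise.

**Inspection.** If some group is atypical, inspect everyone. Otherwise inspect each $i$ independently with probability $1-\exp(-g_i/D)$, where now
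$$g_i=w_i+|\bar x_i-e_i|.$$
After a discrepancy, admit everyone free of charge. Otherwise exclude $i$ with probability $\bar x_i$, using fresh randomness.

**Payments.** If there is no discrepancy, entrant $i$ pays
$$\bar p_i=\int_0^{u_i}\big(\bar x_i(t)-\bar x_i(u_i)\big)\,dt,$$
where $\bar x_i(t)$ is its exclusion probability when it bids $t$. In addition, entrant 1 receives $\sum_{i\ge2}\bar p_i$ and pays $K(A)$, while entrant 2 receives $\bar p_1$. Net payments sum to $K(A)$, so the budget balances ex post.

**Step 1: the entrants' incentives.** For $i\in N_k$, raising $u_i$ affects neither $\Delta_k$ nor whether other groups are typical. It weakly lowers $e_i$ and weakly enlarges the set of predecessors of $i$. So $\bar x_i$ is nonincreasing in $u_i$. The same is clear for $i=1,2$.

By Myerson's argument [17], the payments $\bar p_i\ge0$ make truth optimal and leave each entrant a nonnegative payoff. The additional transfers to entrants 1 and 2 have distributions that do not depend on their own bids, so they preserve these incentives.

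**Step 2: the incumbent's incentives.** Put $P(\alpha)=\sum_i(\alpha_ie_i+\xi_i)$. If all groups are typical, then $|\Delta_k|\le C\sqrt n$. In each group, the sums of $\alpha_ie_i$ and of $\alpha_i(1-e_i)$ are at least $cn^{5/6}$. Every adjustment is therefore feasible, and
$$\alpha\cdot\bar x=P(\alpha)\ge M-Cn^{2/3}\ge D.\tag{12}$$

Consider a true type $\beta$. If it has two or more atypical groups, truth excludes everyone and is optimal. Otherwise we claim that
$$U(\beta)\ge\max(P(\beta),D).\tag{13}$$
With no atypical group, this follows from (12). With exactly one, everyone outside it is excluded, so $U(\beta)\ge\sum_i\mathbb E\alpha_i-Cn^{5/6}\ge M+cn$. Meanwhile $P(\beta)\le M+Cn^{5/6}$. This proves (13).

A false report with an atypical group is always detected and gives zero. For any other report $\alpha$, let $L=\{i:\alpha_i\ne\beta_i\}$. By (12) and (6),
$$\beta\cdot\bar x=\sum_i\big[\beta_ie_i(\alpha_i)+\xi_i(\alpha_i)\big]+(\beta-\alpha)\cdot(\bar x-e(\alpha))\le P(\beta)+g(L).$$
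The lie passes with probability $\exp(-g(L)/D)$. By (13), its payoff is at most
$$U(\beta)\,(1+g(L)/D)\exp(-g(L)/D)\le U(\beta).$$

**Step 3: misallocation.** Put
$$Q_k(h)=\sum_{i\in N_k}q_i(h),\qquad h_0=n^{-1/2}\log^2n,\qquad s=n^{1/6}\log^3n.$$
Outside an event of probability $O(n^{-10})$, all groups are typical and, for every $k$,
$$|\Delta_k|\le n^{1/3}\log n,\qquad \sup_{|h|\le h_0}|Q_k(h)-h\Gamma_k|\le s.\tag{14}$$
The first bound follows from Hoeffding's inequality, since $\Delta_k$ sums independent centered terms of size $O(1/J)$. For the second, Lemma 7(b) shows that $Q_k(h)$ has mean $h\Gamma_k+o(1)$ and variance $O(n^{1/3}\log^2n)$. Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity between grid points.

Suppose that (14) holds, all groups are typical, and $\Delta_k\ge0$. Rule (11) adds $\Delta_k$ units of avoided harm in increasing order of their unit welfare cost $u_i/\alpha_i-1$. The amount available at unit cost below $h$ is $Q_k(h)$. Since $h_0\Gamma_k\ge|\Delta_k|+s$, the group's misallocation is
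$$\int_0^\infty(\Delta_k-Q_k(h))^+\,dh\le\frac{(|\Delta_k|+s)^2}{2\Gamma_k}.$$
For $\Delta_k<0$, the same argument applies with $|\Delta_k|$ and $|Q_k(-h)|$.

By independence,
$$\sum_k\frac{\mathbb E\Delta_k^2}{2\Gamma_k}=\sum_l\frac{\mathbb E[\xi(N_l)^2]}{2(\Gamma'-\Gamma_l)}\le\Lambda_*+C/J.$$
Since $\mathbb E|\Delta_k|\le Cn^{1/3}$, the terms involving $s$ contribute $O(n^{-1/6}\log^3n)$. On the exceptional event, $\ell\le n$. Hence $\mathbb E\ell\le\Lambda_*+Cn^{-1/7}$.

**Step 4: inspection costs.** Lemma 7(c) now gives $\mathbb E\sum_i|\bar x_i-e_i|\le C\sqrt n$. Therefore
$$\mathbb EK(A)\le\frac1D\sum_iK_i\,\mathbb Eg_i+O(n^{-9})\le\Lambda_0+\Lambda_1+Cn^{-1/4}.$$
With Step 3, this proves $\mathcal L\le\Lambda+Cn^{-1/7}$.

By Lemma 6(a) and (R1), $\sum_i\mathbb Ew_i\le2+\sum_i\mathbb E[u_ie_i]\le M-cn$. The same calculation with unit costs gives $\mathbb E|A|<1$.

**Step 5: participation.** Only entrant 1 remains to be checked. It suffices to show that $\mathbb E\sum_{i\ge3}\bar p_i\ge\mathbb EK(A)$, since neither side depends on $u_1$.

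With probability tending to one, all groups are typical and each satisfies
$$\sum_{j\in N_k}\alpha_j\mathbf 1\{u_j<\alpha_j<2u_j\}\ge cn^{5/6}>|\Delta_k|+1.$$
On this event, suppose that $i\in N_k$ has $\alpha_i>0$ and bids at most $\alpha_i/2$. Then $e_i=1$, and all its predecessors have $\alpha_j\ge2u_j$. So (11) excludes it with certainty.

It follows that $\bar p_i\ge\alpha_i(1-\bar x_i)/2$ at the true bids. By typicality, these payments sum to at least $cn$. Payments $\bar p_i$ are nonnegative elsewhere, and $\mathbb EK(A)\le C$. This proves interim individual rationality and completes the proof. ∎
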